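# The reach of Hamilton's rule under neutral role switching: Ordered roles and the fate of altruism

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argasinski and Rudnicki asked when altruism wins if individuals remain donors or receivers for some time. This paper studies the long-run dynamics of their kin selection model, extended to any finite, strongly connected network of states. Relatedness is fixed. Cost and benefit are additive and of any size, and altruism is favored in some states and disfavored in others. Switching rates are constant or periodic, equal for both strategies, and independent of the population.

The exact form of Hamilton's rule compares the growth rates of the strategies at a frozen cooperator frequency $g$. We show that the advantage measured in this way always increases with $g$. The main result identifies the networks on which the rule predicts the outcome for all periodic switching rates. They are precisely the chains along which the probability of being a receiver is monotone. On such a chain, altruists that can invade always go to fixation, and almost every population becomes monomorphic. On every other network, even one with three states, periodic switching alone can make the additive game imitate the replicator equation $\dot g=g(1-g)f(g)$ to any accuracy, for every continuous $f$ with $f(0)\le f(1)$. This inequality is also necessary.

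The rule can fail without any periodic forcing. We construct stage-structured life cycles with constant rates in which altruism is disfavored at every frozen frequency, yet stays above 99% forever from an open set of initial populations.

**List of important symbols:**

| Symbol | Meaning |
|---|---|
| $n_s^i$ | number of individuals in state $i$ with strategy $s$ ($C$ cooperative, $N$ noncooperative) |
| $q_s$ | distribution of states among $s$-strategists |
| $g,\ z$ | cooperator frequency and its log-odds, $g=\sigma(z)=1/(1+e^{-z})$ |
| $B,\ C,\ r$ | benefit, cost, relatedness |
| $\beta,\ \kappa$ | $(1-r)B$ and $rB+C$ |
| $G$ | directed graph of possible switches |
| $\Lambda^{ij}(t)$ | rate of switching from state $i$ to state $j$ |
| $v_i$ | baseline growth rate in state $i$ |
| $\rho_i$ | probability of acting as receiver in state $i$ |
| $\eta_i$ | $\rho_i-C/\kappa$ |
| $\Delta(g)$ | growth advantage of cooperators at the frozen frequency $g$ |

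## 1 Introduction

Hamilton's rule (Hamilton 1964) is used to predict whether an altruistic gene will take over a population. In the simplest model this prediction is safe. Roles are drawn afresh at each interaction and payoffs are additive, so the direction of selection is the same at all gene frequencies.

Argasinski and Rudnicki (2019) pointed out that roles often persist. An animal at the border of a habitat remains a potential alarm caller until it moves inside. Using their state-switching replicator dynamics (Argasinski and Rudnicki 2021), they showed that mortality then gives the two strategies different role distributions, even if both switch at the same rates. They derived a rule for cooperation in terms of these distributions, which in the kin selection case depends on the gene frequency. The distributions and the frequency drive one another, however, so the rule does not by itself say where the population ends up.

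General theory does not settle this question either. Versions of Hamilton's rule weighted by reproductive value describe class-structured populations under weak selection (Taylor 1990), and the invasion of rare mutants at any strength of selection (Lehmann et al. 2016). Lion (2018) extended the weighting to populations out of equilibrium, with weights that depend on the trajectory. Results that pass from invasion to fixation, or reduce a structured model to one replicator equation, assume small effects (Priklopil and Lehmann 2020; John and Müller 2022). Stable mixtures of helpers and nonhelpers are usually explained by nonadditive payoffs (Queller 1985; Schonmann et al. 2012; Peña et al. 2014).

Static comparisons are known to fail in other settings. A successful invader can push the resident to another attractor and then die out (Mylius and Diekmann 2001). Dominated strategies can survive under dynamics other than the replicator dynamics (Hofbauer and Sandholm 2011). Games with life-stage structure can depart from the replicator equation (Li et al. 2015). Closest to our negative results, Allahverdyan et al. (2019) showed that an oscillating, nonadditive payoff matrix can create a polymorphism although its time average has a dominant strategy.

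In the present paper the game is fixed and additive, and the strategies differ only in the altruistic act. We ask what role switching can do by itself.

## 2 Goals of the paper

### 2.1 Preliminary result: the static rule

We first write down the exact Hamilton's rule for an arbitrary network of states, with the cooperator frequency held fixed. We show that neutral switching always makes this rule easier to satisfy as cooperators become common.

### 2.2 Main result: the networks on which the static rule decides the outcome

We then let the frequency evolve. We give a necessary and sufficient condition on the network for the static rule to decide the outcome under all periodic switching rates. When the condition holds, we describe the global dynamics. When it fails, we determine exactly which forms of frequency dependence can be generated. A separate construction shows that failure is also possible with constant rates.

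### 2.3 Methods

The preliminary result uses the convexity of the Perron root (Kingman 1961; Cohen 1981). The positive part uses monotone dynamical systems (Smith 1995), in coordinates suggested by total positivity (Schwarz 1970) and by the correlation inequality of Fortuin et al. (1971). The negative part combines an elementary case of pebble motion on graphs (Kornhauser et al. 1984) with the Fourier argument for the density of translates (Wiener 1932). The example with constant rates uses the linear chain trick (MacDonald 1978) and averaging. All proofs are in the appendices.

## 3 Part one, preliminary results: the static rule on a network of states

### 3.1 The model

Individuals reproduce clonally and occupy states $i=1,\dots,k$, which may be locations, tasks or life stages. The possible switches are the arcs of a strongly connected directed graph $G$. In state $i$ an individual acts as receiver with probability $\rho_i\in[0,1]$, and otherwise as donor. Its growth rate when no help is given or received is $v_i\in\mathbb R$. We call $(G,\rho,v)$ a **role structure**. Births into another state are included, since they amount to a switch together with an increase of $v_i$.

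A **routine** is a choice of $T$-periodic, piecewise continuous switching rates $\Lambda^{ij}(t)$. They are bounded and bounded away from zero on the arcs of $G$, and vanish elsewhere. Constant rates are a special case. The routine is neutral: both strategies follow it.

Fix $B,C>0$ and $0<r<1$. As in Grafen (1979) and Argasinski and Rudnicki (2019), receivers are helped with probabilities
$$p_C=r+(1-r)g,\qquad p_N=(1-r)g .$$
Here $g=|n_C|/(|n_C|+|n_N|)$ and $|n|=\sum_i n^i$. The growth equations are
$$\dot n_s^i=\sum_j\left(\Lambda^{ji}n_s^j-\Lambda^{ij}n_s^i\right)+\left[R_b+v_i+\rho_ip_sB-\mathbf 1_{\{s=C\}}(1-\rho_i)C\right]n_s^i .\tag{1}$$
The background rate $R_b$ may depend on density, but it is the same for all individuals. An *initial population* always has all $n_s^i(0)>0$.

Put $\beta=(1-r)B$, $\kappa=rB+C$, $\eta_i=\rho_i-C/\kappa$ and $H=\operatorname{diag}(\eta_i)$. Let the matrix $A(t)$ collect the switching terms and the $v_i$. The rate $R_b+\beta gC/\kappa$ is common to everyone and does not affect frequencies. Removing it gives
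$$\dot n_N=[A(t)+\beta gH]\,n_N,\qquad \dot n_C=[A(t)+(\beta g+\kappa)H]\,n_C .\tag{2}$$

Since $\kappa\eta_i=rB\rho_i-C(1-\rho_i)$, the inequality $\eta_i>0$ is the classical Hamilton's rule for a population confined to state $i$. **We assume throughout that**
$$\min_i\eta_i<0<\max_i\eta_i .\tag{3}$$
Otherwise one strategy does at least as well as the other in every state. Condition (3) holds whenever there is a pure donor state and a pure receiver state.

### 3.2 The static rule

Let $\lambda(x)$ be the exponential growth rate of positive solutions of $\dot n=[A(t)+xH]n$. Thus $e^{T\lambda(x)}$ is the Perron root of the propagator over one period. If $g$ is held fixed in (2), the advantage of cooperators is
$$\Delta(g)=\lambda(\beta g+\kappa)-\lambda(\beta g).\tag{4}$$

We call the inequality $\Delta(g)>0$ the **static rule**. It has Hamilton's form
$$rB\,\bar\rho(g)>C\,(1-\bar\rho(g)),$$
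where $\bar\rho(g)$ is the mean of $\lambda'(x)+C/\kappa$ over $[\beta g,\beta g+\kappa]$. This is a share of receivers weighted by reproductive value. For two states and constant rates, the static rule is the rule of Argasinski and Rudnicki evaluated at the stable role distributions. The invasion exponent of rare cooperators is $\Delta(0)$, and that of rare noncooperators is $-\Delta(1)$.

**THEOREM 1**

*For every role structure satisfying (3) and every routine, $\Delta'(g)>0$. In particular, the two strategies cannot both invade when rare. If the rates are constant, the frequencies have at most one rest point with $0<g<1$, and it is unstable.*

Proof in Appendix 1.

When help is common, lineages that spend much time as receivers contribute more to the future. These are the lineages in which the cooperative gene does best. Persistent roles therefore produce synergy from additive payoffs.

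## 4 Part two, main results: when does the static rule decide the outcome?

### 4.1 Rationale for part two

Theorem 1 suggests three outcomes: fixation, extinction, or bistability. But $g$ is not frozen, and it may change as quickly as the roles do. If two groups take the receiver role in turns, the group whose turn comes while $g$ is high gets more help. It need not be the group in which cooperators do best. The following condition excludes such taking of turns.

A role structure is **ordered** if its states can be numbered so that the arcs of $G$ are exactly $i\to i+1$ and $i+1\to i$ for $1\le i<k$, and
$$\rho_1\le\rho_2\le\dots\le\rho_k .$$

A border and an interior form an ordered structure. So do concentric zones in which the chance of spotting a predator falls towards the center. An interior with two distinct borders, $\rho=(0,1,0)$, is not ordered. Neither is a cycle of three or more stages.

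### 4.2 Main result: the classification of role structures

**THEOREM 2**

*Fix $B,C>0$, $0<r<1$ and a role structure satisfying (3). The following are equivalent.*

*a) The structure is ordered.*

*b) For every routine with $\Delta(0)>0$, we have $g(t)\to1$ from every initial population.*

*c) For every routine with $\Delta(1)<0$, we have $g(t)\to0$ from every initial population.*

*d) For every routine, $g(t)$ tends to $0$ or $1$ from almost every initial population.*

Proof in Appendix 6.

By Theorem 1, the hypothesis in b) means that the static rule holds at all frequencies. The hypothesis in c) means that altruism is disfavored at all frequencies. The next two subsections give the stronger statements from which Theorem 2 follows.

### 4.3 Case of ordered roles

**THEOREM 3**

*Consider an ordered role structure satisfying (3), with any routine.*

*a) If $\Delta(0)\ge0$, then $g(t)\to1$ from every initial population.*

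*b) If $\Delta(1)\le0$, then $g(t)\to0$ from every initial population.*

*c) If $\Delta(0)<0<\Delta(1)$, the initial populations with $g(t)\to1$ and those with $g(t)\to0$ form two nonempty open sets. The remaining initial populations have Lebesgue measure zero. If both strategies start with the same state distribution $q$, there is a threshold $g_q\in(0,1)$ such that $g(t)\to1$ for $g(0)>g_q$ and $g(t)\to0$ for $g(0)<g_q$.*

Proof in Appendix 2.

This settles the original two-role model with constant neutral rates. There, donors and receivers leave their roles at rates $\Lambda^D$ and $\Lambda^R$. Let $S$ be the mortality of an unhelped receiver minus that of a noncooperating donor.

**COROLLARY**

*In the two-role model with constant rates, $\Delta(g)$ has the sign of $g-\tilde g$, where*
$$\tilde g=\frac{S+\Lambda^R-\Lambda^D-\frac12\left[rB+C+(rB-C)\Gamma\right]}{(1-r)B},\qquad \Gamma=\sqrt{1+\frac{4\Lambda^D\Lambda^R}{rBC}} .\tag{5}$$
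*Cooperators always go to fixation if $\tilde g\le0$, and always die out if $\tilde g\ge1$. Otherwise the dynamics is bistable. In every case $q_C^D(t)<q_N^D(t)$ for all large $t$.*

Proof in Appendix 3.

Theorem 1 of Argasinski and Rudnicki (2019) treats the role distributions as parameters, and allows a stable mixture when $q_C^D>q_N^D$. With constant neutral rates, that inequality can only be transient.

### 4.4 Case of unordered roles

Fix the role structure and $B,C,r$. Call a continuous function $f:[0,1]\to\mathbb R$ **attainable** if, for every $\varepsilon>0$ and all sufficiently small $\delta>0$, there is a routine of some period $T$ for which every solution satisfies
$$\left|z(T)-z(0)-\delta f(g(0))\right|\le\varepsilon\delta .\tag{6}$$
The same estimate then holds over each later period. In log-odds coordinates, each period is an Euler step of length $\delta$, with error at most $\varepsilon\delta$, for the replicator equation
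$$\dot g=g(1-g)f(g).$$

**THEOREM 4**

*Assume (3).*

*a) If the role structure is not ordered, a continuous function $f$ is attainable if and only if $f(0)\le f(1)$.*

*b) If the role structure is ordered, every attainable function is nondecreasing.*

Proof in Appendices 4 and 5.

Only the switching rates are chosen in a). The graph, the baseline growth rates, the cost, the benefit and the relatedness are all given in advance. Three states therefore suffice to imitate any two-strategy game, with any number of players, whose payoff difference is no smaller at $g=1$ than at $g=0$. In particular, there can be any finite number of separate frequency ranges in which a mixture is trapped from period to period.

### 4.5 Case of constant switching rates

In Theorem 4 the routine supplies the oscillation. The population can also supply it.

**THEOREM 5**

*Fix $B,C>0$ and $0<r<1$.*

*a) Let $\frac12\le g_1<g_2\le1$. There is a role structure satisfying (3), whose graph is a single directed cycle, with constant switching rates and the following two properties. First, $\Delta(g)<0$ for all $g\in[0,1]$. Second, $g_1<g(t)<g_2$ for all $t\ge0$, from a nonempty open set of initial populations.*

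*b) If $0\le g_1<g_2\le\frac12$, the same holds with $\Delta(g)>0$ for all $g\in[0,1]$.*

Proof in Appendix 7.

The interval $(g_1,g_2)$ may be as narrow as we like. An observer would then see an apparently stable polymorphism, although the model has no polymorphic rest point.

## 5 Discussion

### 5.1 Main result: what Hamilton's rule can predict

In this model, whether Hamilton's rule is reliable for all routines can be read from the diagram of states. On a monotone chain, the two invasion exponents determine whether there is fixation, extinction or bistability. No assumption of weak selection or fast switching is needed. On any other network there are routines for which even the whole function $\Delta$ gives the wrong answer.

The results also bear on the debate about additivity. Argasinski and Rudnicki argue that the payoffs of a single interaction must be additive when receivers are passive. We have kept this assumption, and it places very little restriction on the frequency dynamics. On an unordered network, the only constraint on attainable selection functions is $f(0)\le f(1)$.

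One prediction holds on every network: the two strategies cannot both invade when rare. Observing mutual invasion would therefore refute model (1), even if the states were unknown.

### 5.2 Limitations and future extensions

The routines in Theorem 4 use brief, intense movements. The life cycles in Theorem 5 have many stages and tuned growth rates. These theorems establish what is possible, and do not say how common it is.

The classification concerns the class of all periodic routines. We have not determined which unordered structures fail with constant rates. We have also not treated switching that depends on the strategy or on the population, state-specific density dependence, diploid inheritance, or relatedness generated by an explicit family structure.

## Appendix 1: Proof of Theorem 1

Let $X_t$ be the Markov chain with rates $\Lambda^{ij}(t)$ and initial law $q$. By the Feynman–Kac formula, the solution of $\dot n=[A+xH]n$ with $n(0)=q$ satisfies
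$$|n(t)|=\mathbb E\exp\int_0^t\left(v_{X_\tau}+x\eta_{X_\tau}\right)d\tau .$$
Hölder's inequality shows that $\log|n(t)|$ is convex in $x$. Hence $\lambda$ is convex. It is also real analytic, because $e^{T\lambda(x)}$ is the simple Perron root of a positive matrix depending analytically on $x$.

From $\dot n^i\ge(A_{ii}+x\eta_i)n^i$ we get $\lambda(x)\ge\inf_tA_{ii}(t)+x\eta_i$ for every $i$ and every real $x$. These lines do not all have the same slope, so $\lambda$ is not affine. By analyticity, $\lambda'$ is strictly increasing. Thus
$$\Delta'(g)=\beta\left[\lambda'(\beta g+\kappa)-\lambda'(\beta g)\right]>0\qquad\text{for all real }g.$$

Now let the rates be constant, and let $A_N(g)$ and $A_C(g)$ be the two matrices in (2). The frequencies obey
$$\dot q_s=A_sq_s-(\mathbf 1^{\top}A_sq_s)\,q_s,\qquad \dot z=\mathbf 1^{\top}A_Cq_C-\mathbf 1^{\top}A_Nq_N .\tag{7}$$
At a rest point, each $q_s$ is the Perron vector of $A_s(g)$, and $\Delta(g)=0$. So there is at most one rest point with $0<g<1$.

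Let $J$ be the Jacobian there, and let $J_q$ be its block for the variables $(q_N,q_C)$ on the two simplices. The eigenvalues of $J_q$ are the non-Perron eigenvalues of each $A_s$ minus its Perron root. They have negative real parts, so $\det(-J_q)>0$. By the implicit function theorem, the Schur complement of $J_q$ in $J$ equals $\frac{d}{dz}\Delta(\sigma(z))>0$. Hence $\det(-J)<0$, and $J$ has a positive eigenvalue. ∎

## Appendix 2: Proof of Theorem 3

We use (2) both with its true feedback and with a *prescribed* function $g(t)\in[0,1]$. In either case $z=\log(|n_C|/|n_N|)$. Constants below do not depend on the solution or on the prescribed function.

**a) Uniform mixing.** For either equation in (2), the propagator over a unit time interval has all its entries between two positive constants. This has three consequences.

1. For $t\ge1$, all ratios $n_s^i/n_s^j$ are bounded.
2. For a prescribed $g$, changing the starting distribution $q_s$ while keeping the starting total changes $\log|n_s(t)|$ by a bounded amount, uniformly in time.
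3. Two positive solutions of the same linear equation approach each other in Hilbert's projective metric, uniformly in their initial values.

The third follows from Birkhoff's (1957) theorem: a positive matrix contracts this metric by a factor less than one that depends only on a bound for the ratios of its entries.

**b) Coordinates.** Put
$$u_i=\log\frac{n_C^i}{n_N^i},\qquad y_i=\log\frac{n_N^{i+1}}{n_N^i},\qquad w_i=u_{i+1}-u_i,\qquad X=(u,y)\in\mathbb R^{2k-1}.$$
Write $a_i^+=A_{i,i+1}e^{y_i}$ and $a_i^-=A_{i,i-1}e^{-y_{i-1}}$, with $a_1^-=a_k^+=0$. Then (2) gives
$$\begin{aligned}\dot u_i&=\kappa\eta_i+a_i^+\left(e^{w_i}-1\right)+a_i^-\left(e^{-w_{i-1}}-1\right),\\ \dot y_i&=A_{i+1,i+1}-A_{ii}+\beta g\,(\eta_{i+1}-\eta_i)+a_{i+1}^++a_{i+1}^--a_i^+-a_i^- .\end{aligned}\tag{8}$$
Let $\Omega$ be the convex set on which all $w_i\ge0$.

**c) The set $\Omega$ is forward invariant and absorbing.** Along any solution, (8) yields
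$$\dot w_i=\kappa(\eta_{i+1}-\eta_i)+(W(t)w)_i ,$$
where $W$ is tridiagonal with
$$W_{i,i+1}=a_{i+1}^+\frac{e^{w_{i+1}}-1}{w_{i+1}}>0,\qquad W_{i,i-1}=a_i^-\frac{1-e^{-w_{i-1}}}{w_{i-1}}>0 .$$
The quotients are taken to be $1$ at zero. The source term is nonnegative, so $\Omega$ is forward invariant.

For $t\ge1$, the entries of $W$ are bounded and the displayed ones are bounded below. The source term is not zero, by (3). Hence there is $c>0$ such that solutions starting in $\Omega$ have all $w_i(t)\ge2c$ for $t\ge2$.

For a general solution, regard its $g(t)$ as prescribed. Replace $n_C$ by the solution of the same linear equation that starts at $n_N(0)$. The new pair starts in $\Omega$, and by a3) its $w_i$ approach the original ones uniformly. So there is a time $t_1\ge2$ such that every solution satisfies
$$w_i(t)\ge c\qquad\text{for all }i\text{ and all }t\ge t_1 .\tag{9}$$

**d) Monotonicity.** We have
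$$\frac{\partial z}{\partial u_i}=q_C^i,\qquad \frac{\partial z}{\partial y_i}=\sum_{j>i}\left(q_C^j-q_N^j\right).$$
On $\Omega$ the ratio $q_C^j/q_N^j$ is nondecreasing in $j$, so the second expression is nonnegative. Thus $z$ is nondecreasing in every coordinate on $\Omega$. Moreover, on $\Omega$,
$$\frac{\partial\dot u_i}{\partial u_{i\pm1}}>0,\qquad \frac{\partial\dot u_i}{\partial y_i}=a_i^+(e^{w_i}-1)\ge0,\qquad \frac{\partial\dot u_i}{\partial y_{i-1}}=a_i^-(1-e^{-w_{i-1}})\ge0 .\tag{10}$$
Finally, $\dot y_i$ is nondecreasing in $y_{i\pm1}$ and in $g$. So the Jacobian of (8) has nonnegative off-diagonal entries on $\Omega$, whether $g$ is prescribed or equals $\sigma(z)$.

The difference $X'-X$ of two solutions in $\Omega$ solves a linear equation whose matrix $J(t)$ is the average of this Jacobian over the segment between them. Hence the componentwise order is preserved. The same holds for two prescribed functions $g\le g'$, since their difference contributes a nonnegative source term.

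**e) Comparison with the static rule.** There is a constant $M$ such that, whenever a solution has $\gamma\le g\le\gamma'$ on $[t_0,t]$ with $\gamma,\gamma'\in[0,1]$,
$$\Delta(\gamma)(t-t_0)-M\le z(t)-z(t_0)\le\Delta(\gamma')(t-t_0)+M .\tag{11}$$

To see this, regard $g$ as prescribed and replace $q_C(t_0)$ by $q_N(t_0)$. By a2), this changes $z(t)$ by a bounded amount. The new solution lies in $\Omega$. By d), it lies between the solutions with the same starting point and the constant inputs $\gamma$ and $\gamma'$. For a constant input $\gamma$, comparison with the positive Floquet solutions through a2) shows that the increment of $z$ is $\Delta(\gamma)(t-t_0)+O(1)$. This proves (11).

If $\Delta(0)\ge0$, then (11) with $\gamma=0$ gives $z(t)\ge z(0)-M$. So $g(t)\ge\gamma$ for some $\gamma>0$ and all $t$. Theorem 1 gives $\Delta(\gamma)>0$, and a second use of (11) gives $z\to\infty$. This proves part a) of the theorem. Part b) follows in the same way from the upper bound.

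**f) The bistable case.** Choose $\gamma\in(0,1)$ with $\Delta(\gamma)>0$. If $z$ ever exceeds $\sigma^{-1}(\gamma)+M$, then by (11) the frequency never returns to $\gamma$, and $z\to\infty$. Likewise, $z\to-\infty$ once $z$ is sufficiently negative. So both basins are open and nonempty, and every other solution has bounded $z$. Call these other solutions *exceptional*.

Let $\mathbf e$ be the vector with all $u$-coordinates equal to $1$ and all $y$-coordinates equal to $0$. Then $z(X+\varepsilon\mathbf e)=z(X)+\varepsilon$. With the true feedback, the Jacobian of (8) sends $\mathbf e$ to the vector with zero $u$-coordinates and with $y$-coordinates $\beta g(1-g)(\eta_{i+1}-\eta_i)\ge0$. For two solutions in $\Omega$ and $\varepsilon>0$, the vector $h=X'-X-\varepsilon\mathbf e$ therefore satisfies
$$\dot h=J(t)h+\varepsilon J(t)\mathbf e,\qquad J(t)\mathbf e\ge0 .\tag{12}$$
So the relation $X'\ge X+\varepsilon\mathbf e$ is preserved.

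We claim that two exceptional solutions cannot satisfy this relation at any time $t_0\ge t_1$. By a1) and (9), both remain in a compact convex set on which all $w_i\ge c$. Choose $j$ with $\eta_{j+1}>\eta_j$. On this set $J$ is bounded, and the following quantities have positive lower bounds:

- the $y_j$-coordinate of $J\mathbf e$;
- the entry $\partial\dot u_j/\partial y_j$;
- all entries $\partial\dot u_i/\partial u_{i\pm1}$.

The source in (12) thus passes from $y_j$ to $u_j$, and from there to every $u_i$. Variation of constants gives $h(t_0+1)\ge c'\varepsilon\mathbf e$, with $c'>0$ independent of $t_0$ and $\varepsilon$. By iteration,
$$X'(t_0+m)-X(t_0+m)\ge(1+c')^m\varepsilon\mathbf e\qquad(m=1,2,\dots),$$
which contradicts boundedness. The claim follows.

The exceptional initial points form a closed set. By the claim, its image at time $t_1$ meets each line parallel to $\mathbf e$ at most once. This image is $\sigma$-compact, so it has measure zero by Fubini's theorem. The time-$t_1$ map is a diffeomorphism onto an open set, so the exceptional set also has measure zero.

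Finally, the initial points with $q_C=q_N=q$ form a line in $\Omega$ parallel to $\mathbf e$. By (12) and the claim, this line contains at most one exceptional point. It contains at least one, because it meets both open basins. This point is the threshold $g_q$. ∎

## Appendix 3: Derivation of the rule for two roles

After a common growth rate is removed, the matrix of the noncooperators is
$$\begin{pmatrix}-\Lambda^D&\Lambda^R\\ \Lambda^D&-S+\beta g-\Lambda^R\end{pmatrix}.$$
The matrix of the cooperators is obtained by adding $\operatorname{diag}(-C,rB)$. For a number $\ell$, put $a=\ell+\Lambda^D$ and $b=\ell+S-\beta g+\Lambda^R$. Then $\ell$ is the Perron root of both matrices if
$$a>0,\qquad ab=(a+C)(b-rB)=\Lambda^D\Lambda^R .$$
These conditions hold for $a=C(\Gamma-1)/2$ and $b=rB(\Gamma+1)/2$. The identity $b-a=S-\beta g+\Lambda^R-\Lambda^D$ then gives $g=\tilde g$.

Thus $\Delta(\tilde g)=0$. By Appendix 1, $\Delta$ is strictly increasing on $\mathbb R$, and Theorem 3 gives the three outcomes. The inequality $q_C^D<q_N^D$ follows from (9). ∎

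## Appendix 4: Moving two groups without mixing them

A *position* is an ordered pair of distinct states, occupied by a main group and a side group. A *move* takes one group along an arc to an unoccupied state.

**LEMMA**

*If the role structure satisfies (3) and is not ordered, there are distinct states $i,j,l$ with*
$$(\eta_j-\eta_i)(\eta_l-\eta_j)<0\tag{13}$$
*such that the positions $(i,j)$, $(i,l)$, $(j,l)$ can be visited in turn, starting from some position $(x,x')$ with $x\to x'$ an arc.*

*Proof.* We first show that the directions of arcs can be ignored. Suppose that $x\to x'$ is an arc, one group is at $x'$, and $x$ is free. Take a simple directed cycle through this arc, of length $L$. If the other group is not on the cycle, the first group goes round to $x$. Otherwise $L\ge3$, and both groups can advance one step, with a group whose successor is free going first. After $L-1$ such rounds the first group is at $x$. One more step returns the second group to its original state.

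Suppose that the underlying undirected graph is a path. By strong connectivity all arcs go both ways, so $\eta$ is not monotone along the path. Take an edge on which it rises and an edge on which it falls. A maximum or minimum between these edges gives $i<j<l$ satisfying (13). Starting from $(1,2)$, all positions $(x,x')$ with $x<x'$ can be visited.

Otherwise, the undirected graph is a cycle or has a vertex with at least three neighbors. The groups can be brought to the two ends of any given edge. The nearer group goes first along a shortest path. The other follows along its own shortest path, and the first steps to the other end of the edge if necessary. The groups can also exchange places, by going round the cycle or by using the three neighbors. Since moves are reversible, all positions can be reached from one another. Now choose three states whose values of $\eta$ are not all equal. One of them has a strictly largest or strictly smallest value, and we call it $j$. ∎

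## Appendix 5: Proof of Theorem 4

**a) Necessary conditions.** Suppose that (6) holds. Take $q_N(0)$ and $q_C(0)$ to be the Perron vectors of the one-period propagators for $g=0$, and let $g(0)\to0$. Then $z(T)-z(0)\to T\Delta(0)$. The same argument applies at $g=1$. Hence
$$|T\Delta(0)-\delta f(0)|\le\varepsilon\delta,\qquad |T\Delta(1)-\delta f(1)|\le\varepsilon\delta .\tag{14}$$
By Theorem 1, $f(0)\le f(1)+2\varepsilon$. So every attainable $f$ has $f(0)\le f(1)$.

If the structure is ordered, take two solutions in which both strategies start with one common distribution $q$, and with $z'(0)>z(0)$. By (12), $z'(T)-z(T)\ge z'(0)-z(0)$. Then (6) gives $f(g'(0))\ge f(g(0))-2\varepsilon$. This proves part b) of the theorem.

From now on the structure is not ordered.

**b) Schedules.** A *schedule* is a finite sequence of operations of two kinds.

- A *transfer* instantly moves a given fraction $\alpha\in(0,1]$ of the occupants of a state along an arc, regardless of strategy.
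- A *wait* runs (2) for a given time with no switching.

Every schedule begins with transfers that gather the whole population in one state. This leaves $z$ unchanged and erases the initial distributions. A schedule therefore acts by a map $z\mapsto z+F(z)$.

Every schedule is a uniform limit of routines. Replace each transfer by switching for a time $\tau$ at rate $-\log(1-\alpha)/\tau$, or at rate $\tau^{-2}$ if $\alpha=1$. Add the rate $\tau$ on all arcs at all times. Pure switching does not increase the $\ell^1$ norm. So, by Duhamel's formula, the propagators over these short intervals tend to the transfer matrices as $\tau\to0$, uniformly in $g$. During waits, the variables $(g,q_N,q_C)$ obey a polynomial differential equation on a compact set, and $\dot z$ is a polynomial in them by (7). Consequently $z(T)-z(0)\to F(z(0))$, uniformly over all initial populations. It is therefore enough to prove (6) for schedules.

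Let $\mathcal K$ be the set of continuous functions $\Phi$ on $[-\infty,\infty]$ with the following property. For every $\varepsilon>0$ and all small $\delta>0$, some schedule has $\sup|F-\delta\Phi|\le\varepsilon\delta$. We must show that $\mathcal K$ contains every $\Phi$ with $\Phi(-\infty)\le\Phi(\infty)$.

The set $\mathcal K$ is closed under uniform limits and positive multiples. It is closed under sums, because schedules can be concatenated and its elements are uniformly continuous on $\mathbb R$. Keeping the whole population in state $i$ for a time $t$ adds exactly $\kappa\eta_it$ to $z$. By (3), any real constant can be added in this way. Hence $\mathcal K$ contains all constants and is invariant under translations of $z$.

**c) A small side group.** After gathering, transfer a small fraction $\alpha$ to a neighboring state. Lead the two groups through a sequence of positions by instant moves, waiting in some of the positions, for a total time $\ell$. Let $x(t)$ and $x'(t)$ be the states of the main and side groups. Put
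$$\phi(t)=\eta_{x'(t)}-\eta_{x(t)},\qquad \xi(t)=\kappa\int_0^t\eta_{x(\tau)}\,d\tau,\qquad \theta=\kappa\int_0^\ell\phi(t)\,dt .$$

If the initial log-odds is $z$, the log-odds within the main group is exactly $z+\xi(t)$. Among noncooperators, the final ratio of the side group to the main group is
$$\frac{\alpha\,c_0}{1-\alpha}\exp\left(\beta\int_0^\ell\phi(t)g(t)\,dt\right),\qquad c_0=\exp\int_0^\ell\left(v_{x'(t)}-v_{x(t)}\right)dt .$$
Among cooperators, the ratio is $e^\theta$ times this. Both ratios are $O(\alpha)$ at all times. So $g(t)=\sigma(z+\xi(t))+O(\alpha)$, uniformly in $z$.

Now gather the population again, and cancel $\xi(\ell)$ by a wait. The resulting schedule has
$$F(z)=\alpha c_0\left(e^\theta-1\right)e^{m(z)}+O(\alpha^2),\qquad m(z)=\beta\int_0^\ell\phi(t)\,\sigma(z+\xi(t))\,dt ,$$
uniformly in $z$. Taking $\alpha$ proportional to $\delta$, we obtain
$$\operatorname{sgn}(\theta)\,e^{m}\in\mathcal K\qquad\text{whenever }\theta\ne0 .\tag{15}$$
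Since $m(-\infty)=0$ and $m(\infty)=\beta\theta/\kappa$, each function in (15) is strictly larger at $+\infty$ than at $-\infty$.

**d) A balanced side group.** Use the positions $(i,j)$, $(i,l)$, $(j,l)$ of the Lemma. The corresponding values of $\phi$ are
$$\phi_1=\eta_j-\eta_i,\qquad \phi_2=\eta_l-\eta_i,\qquad \phi_3=\eta_l-\eta_j,$$
and $\phi_1\phi_3<0$. Wait in these positions for the times $1$, $\tau$ and $-(\phi_1+\phi_2\tau)/\phi_3$. The last time is positive for small $\tau\ge0$, and $\theta=0$. Therefore
$$m(z)=\beta\int_0^\ell\phi(t)\left[\sigma(z+\xi(t))-\sigma(z)\right]dt=O(e^{-|z|}).$$

Let $P(t)=\int_0^t\phi$. Using $\int_{\mathbb R}[\sigma(z+\xi)-\sigma(z)]\,dz=\xi$ and integrating by parts, we get
$$\int_{\mathbb R}m(z)\,dz=\beta\int_0^\ell\phi\,\xi\,dt=-\beta\kappa\,Q(\tau),$$
where
$$Q(\tau)=\int_0^\ell P(t)\,\eta_{x(t)}\,dt=\frac{\eta_i\phi_1}{2}+\eta_i\tau\left(\phi_1+\frac{\phi_2\tau}{2}\right)-\frac{\eta_j(\phi_1+\phi_2\tau)^2}{2\phi_3}.$$
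Direct calculation gives
$$Q(0)=\frac{\phi_1}{2\phi_3}\left(\eta_i\eta_l-\eta_j^2\right),\qquad Q'(0)=-\frac{\phi_1^2\,\eta_l}{\phi_3}.$$
If both vanished, then $\eta_l=\eta_j=0$, contrary to (13). So we can fix a small $\tau$ for which $m\not\equiv0$.

Slightly lengthening or shortening the third wait makes $\theta$ nonzero, of either sign, and changes $m$ by a uniformly small amount. Since $\mathcal K$ is closed, (15) gives $\pm e^m\in\mathcal K$. Thus $\mathcal K$ contains $\pm\psi$, where $\psi=e^m-1$. It therefore contains the closed linear span of the translates of $\psi$.

**e) Density.** The function $\psi$ is nonzero and decays exponentially. Its Fourier transform is therefore analytic in a strip and has only isolated zeros. If a finite signed measure annihilates all translates of $\psi$, its Fourier transform vanishes outside a discrete set. By continuity it vanishes everywhere, so the measure is zero. By the Hahn–Banach and Riesz theorems, the translates of $\psi$ span a dense subspace of $C_0(\mathbb R)$. Hence $C_0(\mathbb R)\subset\mathcal K$.

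Every continuous $\Phi$ with $\Phi(-\infty)\le\Phi(\infty)$ is the sum of a constant, a nonnegative multiple of one function from (15), and an element of $C_0(\mathbb R)$. So $\Phi\in\mathcal K$. Taking $\Phi=f\circ\sigma$ completes the proof. ∎

## Appendix 6: Proof of Theorem 2

Theorem 3 shows that a) implies b), c) and d).

Suppose that the structure is not ordered. Fix $0<g_1<g_2<1$. Choose a continuous $f$ with $f(g_1)>0>f(g_2)$ and $f(0)=f(1)=1$. Apply Theorem 4 with $\varepsilon$ small, and then $\delta$ small.

By (6), one period moves $g$ upwards near $g_1$, downwards near $g_2$, and by only $O(\delta)$ everywhere. So $g(0)\in[g_1,g_2]$ implies $g(mT)\in[g_1,g_2]$ for all integers $m\ge0$. Since $\dot z$ is bounded, $g(t)$ stays away from $0$ and $1$. But $\Delta(0)>0$ by (14). Thus b) and d) fail. Taking $f(0)=f(1)=-1$ instead gives $\Delta(1)<0$, so c) fails. ∎

## Appendix 7: Proof of Theorem 5

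**a) Reductions.** Any constant matrix $A$ whose off-diagonal entries are positive on the arcs of $G$ and zero elsewhere is allowed in (2), with $v$ given by its column sums. Multiplying $A$ and $H$ by a small positive constant only changes the time scale, and brings all $\rho_i=\eta_i+C/\kappa$ into $[0,1]$. So we may use arbitrary real $\eta_i$.

Replacing $(A,H)$ by $(A+(\beta+\kappa)H,\,-H)$ exchanges the two strategies in (2). It turns $g$ into $1-g$, and $\Delta(g)$ into $-\Delta(1-g)$. It therefore suffices to prove part a) of the theorem.

**b) The life cycle.** Fix $z^*>0$ with $g_1<\sigma(z^*)<g_2$. For $a\ge0$, define
$$I(a)=\frac1{2\pi}\int_0^{2\pi}e^{a\cos t}\,dt,$$
$$V(a)=\frac1{2\pi}\int_0^{2\pi}\sigma(a\cos t)\cos t\,dt=\frac1{4\pi}\int_0^{2\pi}\tanh\left(\frac{a|\cos t|}2\right)|\cos t|\,dt .$$
The function $I$ is strictly increasing, with $I(0)=1$. We have $V(0)=0$, and $V>0$ and $V''<0$ for $a>0$. Hence $V(a)/a$ has a negative derivative. Choose $c>0$ such that
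$$c^2\beta\kappa\,\sigma'(z^*)V(1)=1 .\tag{16}$$

We will choose $\mu>0$ small, then an integer $L$ large, and then $\varepsilon>0$ small. The states are $0,1,\dots,L$. Put
$$\phi(\tau)=ce^{-\mu\tau}\cos\tau,\qquad \nu=\mu^2L,\qquad \eta_0=-\varepsilon c\mu I(1),\qquad \eta_j=\eta_0+\phi\left(\frac{L-j}{\nu}\right)\quad(1\le j\le L).$$
Then $\eta_0<0<\eta_L$, so (3) holds. With $b_N=\beta g$ and $b_C=\beta g+\kappa$, let
$$\dot x_s^0=\varepsilon x_s^L+\eta_0b_sx_s^0,\qquad \dot x_s^j=\nu\left(x_s^{j-1}-x_s^j\right)+\eta_jb_sx_s^j\quad(1\le j\le L).$$
The numbers of individuals are $n_s^0=x_s^0$, $n_s^L=x_s^L$, and $n_s^j=\varepsilon x_s^j$ for $0<j<L$. They satisfy a system of the form (2) on a directed cycle.

Put $h_s^j=x_s^j/x_s^0$ and $Z=\log(x_C^0/x_N^0)$. Then $h_s^0=1$, and
$$\dot h_s^j=\nu\left(h_s^{j-1}-h_s^j\right)+\left[\phi\left(\tfrac{L-j}\nu\right)b_s-\varepsilon h_s^L\right]h_s^j ,\tag{17}$$
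$$\dot Z=\varepsilon\left[h_C^L-h_N^L-\kappa c\mu I(1)\right],\qquad z=Z+\log\frac{1+h_C^L+\varepsilon\sum_{0<j<L}h_C^j}{1+h_N^L+\varepsilon\sum_{0<j<L}h_N^j}.\tag{18}$$

**c) The chain records the past frequency.** Let $g:\mathbb R\to[0,1]$ be any measurable function. Put $K=c(\beta+\kappa)$, so that $|\phi\, b_s|\le K$, and take $L$ large enough that $\nu>2K$. Without its $\varepsilon$ term, (17) is a stable triangular linear system. Its unique bounded solution $\hat h_s$ on $\mathbb R$ is positive and depends only on the past of $g$. By the Feynman–Kac formula,
$$\hat h_s^L(t)=\mathbb E\exp\int_0^{\Theta}\phi(\Pi_\tau/\nu)\,b_s(t-\tau)\,d\tau .$$
Here $\Pi$ is a Poisson process of rate $\nu$, and $\Theta$ is the time of its $L$-th jump.

Fix $\mu$ and let $L\to\infty$. In probability, $\Pi_\tau/\nu\to\tau$ uniformly on bounded intervals, and $\Theta\to\mu^{-2}$. Also, $\mathbb Ee^{2K\Theta}=(1-2K/\nu)^{-L}$ stays bounded. It follows that
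$$\log\hat h_s^L(t)\to\int_0^{\mu^{-2}}\phi(\tau)\,b_s(t-\tau)\,d\tau ,$$
uniformly in $t$ and in the function $g$. Extending the integral to infinity changes it by at most $Ke^{-1/\mu}/\mu=O(\mu^2)$.

Now fix $L$, and let $h_s$ solve the full system (17) with
$$\left|\log h_s^j(0)-\log\hat h_s^j(0)\right|<\varepsilon\qquad(1\le j\le L).\tag{19}$$
Induction on $j$ gives $0<h_s^j\le e^\varepsilon(1-K/\nu)^{-j}$ for $t\ge0$. Each equation is damped at rate at least $\nu-K$. A second induction therefore shows that $h_s-\hat h_s\to0$ as $\varepsilon\to0$, uniformly in $t\ge0$ and in $g$.

Define
$$m(t)=\beta\int_0^\infty\phi(\tau)\,g(t-\tau)\,d\tau ,$$
and note that $\int_0^\infty\phi=c\mu/(1+\mu^2)$. For each small $\mu$, we can choose $L$ and then $\varepsilon\le\mu$ so that
$$\log h_N^L=m+O(\mu^2),\qquad \log h_C^L=m+\kappa c\mu+O(\mu^2),\qquad \varepsilon\sum_jh_s^j\le\mu^2 .$$
Here and below, the constants in $O(\cdot)$ are independent of $\mu$, $L$, $\varepsilon$, $t$ and $g$. Whenever $|m|\le3$, (18) becomes
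$$z=Z+\kappa c\mu\,\sigma(m)+O(\mu^2),\qquad \dot Z=\varepsilon\kappa c\mu\left[e^m-I(1)+O(\mu)\right].\tag{20}$$

**d) The static rule fails at every frequency.** If $g$ is held constant, then $m=O(\mu)$. Since $I(1)>1$, (20) bounds $\dot Z$ above by a negative constant when $\mu$ is small. The difference $z-Z$ is bounded, so $\Delta(g)=\lim z(t)/t<0$ for all $g\in[0,1]$.

**e) The true dynamics.** Now let $g=\sigma(z)$ for $t\ge0$. To specify the initial data, extend $g$ to negative times by
$$g(t)=\sigma(z^*)+\frac{2\mu}{c\beta}\cos t .$$
This determines $\hat h_s(0)$. Condition (19), together with $|Z(0)-z^*|<\varepsilon$, defines a nonempty open set of initial populations. For any of them, put
$$\zeta(t)=c\beta\int_0^\infty e^{(\mathrm i-\mu)\tau}\left[g(t-\tau)-\sigma(Z(t))\right]d\tau .$$
Then $\zeta(0)=1+O(\mu)$ and $\operatorname{Re}\zeta=m+O(\mu)$. Differentiation gives
$$\dot\zeta=(\mathrm i-\mu)\zeta+c\beta\left[g-\sigma(Z)\right]+O(|\dot Z|).$$
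As long as $|\zeta|\le2$, we can use (20). It gives $\dot Z=O(\mu^2)$ and
$$\dot\zeta=(\mathrm i-\mu)\zeta+\mu c^2\beta\kappa\,\sigma'(Z)\,\sigma(\operatorname{Re}\zeta)+O(\mu^2).\tag{21}$$

Suppose that $a=|\zeta(t)|\in[\frac12,\frac32]$. By (21), $\zeta(t+\tau)=\zeta(t)e^{\mathrm i\tau}+O(\mu)$ for $0\le\tau\le2\pi$. Integrating the equations for $|\zeta|$ and $Z$ over this interval gives the increments
$$\begin{aligned}|\zeta(t+2\pi)|-a&=2\pi\mu\left[c^2\beta\kappa\,\sigma'(Z(t))V(a)-a+O(\mu)\right],\\ Z(t+2\pi)-Z(t)&=2\pi\varepsilon\kappa c\mu\left[I(a)-I(1)+O(\mu)\right].\end{aligned}\tag{22}$$

**f) A trapping region.** For $Z$ near $z^*$, the equation $c^2\beta\kappa\,\sigma'(Z)V(a)=a$ has a unique positive root $\bar a(Z)$. It is smooth in $Z$, and $\bar a(z^*)=1$ by (16). It is strictly decreasing, because $\sigma'$ is strictly decreasing on $(0,\infty)$.

Choose $d>0$ so that $\sigma$ maps $[z^*-2d,z^*+2d]$ into $(g_1,g_2)$, and so that $|\bar a(Z)-1|\le\frac14$ for $|Z-z^*|\le d$. Then choose $0<d'<\min_\pm|\bar a(z^*\pm d/2)-1|$. The region
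$$\mathcal R=\left\{(Z,a):\ |Z-z^*|\le d,\ \ |a-\bar a(Z)|\le d'\right\}$$
does not depend on $\mu$. For small $\mu$, the steps (22) have the following properties on $\mathcal R$.

- Each step changes $Z$ by less than $d/2$, and changes $a-\bar a(Z)$ by less than $d'/2$.
- If $|a-\bar a(Z)|\ge d'/2$, then $a$ moves towards $\bar a(Z)$ by at least a positive constant times $\mu$, while $\bar a(Z)$ moves by only $O(\mu^2)$.
- If $|Z-z^*|\ge d/2$, then $a-1$ is bounded away from zero and has the sign opposite to that of $Z-z^*$. So $Z$ moves towards $z^*$.

Hence no step leaves $\mathcal R$. For small $\mu$, the initial point $(Z(0),|\zeta(0)|)$ lies in $\mathcal R$. The solution therefore lies in $\mathcal R$ at all nonnegative multiples of $2\pi$. By (20), $|z(t)-z^*|\le d+O(\mu)<2d$ for all $t\ge0$. Thus $g_1<g(t)<g_2$ for all $t\ge0$. ∎

## References

Allahverdyan A.E., Babajanyan S.G., Hu C.-K. (2019). Polymorphism in rapidly changing cyclic environment. *Phys. Rev. E* 100, 032401.

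Argasinski K., Rudnicki R. (2019). Beyond the classical Hamilton's rule: State distribution asymmetry and the dynamics of altruism. arXiv:1912.00518.

Argasinski K., Rudnicki R. (2021). Replicator dynamics for the game theoretic selection models based on state. *J. Theor. Biol.* 526; arXiv:1912.00522.

Birkhoff G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85.

Cohen J.E. (1981). Convexity of the dominant eigenvalue of an essentially nonnegative matrix. *Proc. Amer. Math. Soc.* 81.

Fortuin C.M., Kasteleyn P.W., Ginibre J. (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22.

Grafen A. (1979). The hawk-dove game played between relatives. *Anim. Behav.* 27.

Hamilton W.D. (1964). The genetical evolution of social behaviour I, II. *J. Theor. Biol.* 7.

Hofbauer J., Sandholm W.H. (2011). Survival of dominated strategies under evolutionary dynamics. *Theor. Econ.* 6.

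John S., Müller J. (2022). Age structure, replicator equation, and the prisoner's dilemma. arXiv:2212.09446.

Kingman J.F.C. (1961). A convexity property of positive matrices. *Quart. J. Math.* 12.

Kornhauser D., Miller G., Spirakis P. (1984). Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. *Proc. 25th FOCS*.

Lehmann L., Mullon C., Akçay E., Van Cleve J. (2016). Invasion fitness, inclusive fitness, and reproductive numbers in heterogeneous populations. *Evolution* 70.

Li X.-Y., Giaimo S., Baudisch A., Traulsen A. (2015). Modeling evolutionary games in populations with demographic structure. *J. Theor. Biol.* 380.

Lion S. (2018). Class structure, demography, and selection: reproductive-value weighting in nonequilibrium, polymorphic populations. *Am. Nat.* 191.

MacDonald N. (1978). *Time Lags in Biological Models*. Springer.

Mylius S.D., Diekmann O. (2001). The resident strikes back: invader-induced switching of resident attractor. *J. Theor. Biol.* 211.

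Peña J., Nöldeke G., Lehmann L. (2014). Relatedness and synergies of kind and scale in the evolution of helping. arXiv:1412.1729.

Priklopil T., Lehmann L. (2020). Invasion implies substitution in ecological communities with class-structured populations. *Theor. Popul. Biol.* 134.

Queller D.C. (1985). Kinship, reciprocity and synergism in the evolution of social behaviour. *Nature* 318.

Schonmann R.H., Vicente R., Boyd R. (2012). Invasion, polymorphic equilibria and fixation of a mutant social allele in group structured populations. arXiv:1211.3377.

Schwarz B. (1970). Totally positive differential systems. *Pacific J. Math.* 32.

Smith H.L. (1995). *Monotone Dynamical Systems*. American Mathematical Society.

Taylor P.D. (1990). Allele-frequency change in a class-structured population. *Am. Nat.* 135.

Wiener N. (1932). Tauberian theorems. *Ann. of Math.* 33.
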